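# The Optimal Price of Misspecification for Contextual Bandits with Heterogeneous Treatment Effect Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit algorithm that relies on a misspecified class of treatment effect models pays a regret overhead linear in the horizon $T$. With $K$ actions and average misspecification error $\sqrt B$, the reduction of Carranza, Krishnamurthy and Athey bounds this overhead by $\mathcal O(\sqrt{KB}\,T)$. We remove the dependence on $K$. For general model classes, given an $R$-loss oracle and no knowledge of $B$, we obtain regret $2\sqrt B\,T+o(T)$, and no smaller constant works for all $K$. For large finite classes, we determine the minimax regret up to universal constants. The main algorithm is not computationally efficient. An efficient variant obtains a smaller improvement.

## 1 INTRODUCTION

This paper concerns the regret that a stochastic contextual bandit algorithm must pay when its model class is wrong. Carranza et al. (2023) observed that decisions depend only on treatment effects, and reduced contextual bandits to $R$-loss minimization. Given an oracle with estimation rate $\xi$, their algorithm with doubling epochs satisfies, with probability at least $1-\delta$,
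$$
\mathrm{Reg}(T)\le\mathcal O\Big(\sum_{m\ge1:\,2^m<T}2^m\sqrt{K\,\xi\big(2^{m-1},\tfrac{\delta}{2m^2}\big)}+\sqrt{KB}\,T\Big).\tag{1}
$$
Here $B$ is the maximum, over action-sampling kernels, of the smallest $R$-loss excess risk in the class. For long horizons the second term dominates.

The factor $\sqrt K$ in that term has a natural source. The definition of $B$ lets a different model be accurate under each kernel, and the greedy policy of *every* model in the class can have regret of order $\sqrt{KB}$ per round. Nevertheless, the factor can be avoided. We show that a tournament among $\mathcal O(\log K)$ suitable models, which compares two actions by their median predicted treatment effect, has regret $\mathcal O(\sqrt B)$ per round. An algorithm can compete with such tournaments using only an oracle for well-specified data.

Theorem 1 replaces $\mathcal O(\sqrt{KB}\,T)$ by $3\sqrt B\,T$, at a logarithmic cost in the sublinear term. As $T$ grows, the constant falls to its optimal value 2. Theorem 2 gives the exact minimax order for large finite classes, and shows that a logarithmic cost is sometimes necessary.

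### 1.1 Related Work

**Contextual Bandits.** The regression-based algorithms of Foster and Rakhlin (2020), Foster et al. (2020) and Krishnamurthy et al. (2021b) all multiply the misspecification error by $\sqrt K$. The last paper has a matching lower bound, but it concerns a restricted family of kernels and measures misspecification over that family only. Qin and Zhang (2026) extend offline reductions to structured action sets under uniform misspecification.

Amplification is known to be avoidable under stronger hypotheses. If one model in a finite class is accurate under all kernels at once, Exp4 (Auer et al., 2002) can compete with its greedy policy. Amortila et al. (2024) avoid amplification in regression and reinforcement learning, for finite classes containing a model that is accurate in the supremum norm. A bound on $B$ does not supply such a model. To our knowledge, (1) is the best previous guarantee in terms of $B$ for general classes.

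Ito (2024) and Chase et al. (2025) prove tight lower bounds for bandits with expert advice, against restricted learners and with an adaptive adversary respectively. Like them, we use second moments of likelihood ratios. Our instances differ because they must be stochastic and close to a much smaller model class.

**Estimation and Aggregation.** The $R$-learner is due to Nie and Wager (2021). We also borrow the following ideas:

- sampling from a minimax mixture (Lipton and Young, 1994);
- median-of-means tournaments (Lugosi and Mendelson, 2019);
- running a realizable learner on all labelings (Ben-David et al., 2009; Hopkins et al., 2022);
- the link between estimation risk and coding cost (Yang and Barron, 1999);
- implicit exploration (Neu, 2015).

## 2 PRELIMINARIES

**Learning Setting.** There are $K\ge2$ actions in $\mathcal A$. The pairs $(x_t,r_t)\in\mathcal X\times[0,1]^K$ are i.i.d. from an unknown distribution $D$ with context marginal $D_{\mathcal X}$. After seeing $x_t$, the learner picks $a_t$ and sees only $r_t(a_t)$. Let $f^*(x,a)=\mathbb E[r(a)\mid x]$, let $\pi^*$ be its greedy policy, and put
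$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).
$$
For a possibly randomized policy, $\mathrm{Reg}(\pi)=\mathbb E[f^*(x,\pi^*(x))-f^*(x,\pi(x))]$.

**Additional Notation.** A model is a function $\mathcal X\times\mathcal A\to[0,1]$, and $\mathcal G$ is a class of models. A kernel maps contexts to distributions on $\mathcal A$. For $u:\mathcal X\times\mathcal A\to\mathbb R$, define
$$
u^\circ(x,a)=u(x,a)-\frac1K\sum_{a'}u(x,a'),\qquad \|u\|^2=\mathbb E_x\frac1K\sum_a u^\circ(x,a)^2 .
$$
Write $e_g=g-f^*$. Ties are broken by a fixed order, and all maps and selections are assumed measurable.

## 3 HETEROGENEOUS TREATMENT EFFECT ORACLE

Proofs for this section are in Appendix A.

### 3.1 Excess Risk and Misspecification Error

By Proposition 1 of Carranza et al. (2023), their $R$-loss excess risk and squared misspecification error can be written as
$$
\mathcal E_p(g)=\mathbb E_x\,\mathrm{Var}_{a\sim p(\cdot|x)}\big(e_g(x,a)\big),\qquad B=\sup_p\inf_{g\in\mathcal G}\mathcal E_p(g)\le1 .
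$$
The supremum is over all kernels. Under the uniform kernel, the excess risk is $\|e_g\|^2$.

**Example 1 (No single model is good).** Take one context, $K\ge4$, $0<\Delta\le1/2$ and $f^*(a)=\Delta\mathbb I\{a=1\}$. Let $\mathcal G=\{f^*+2\Delta\mathbb I\{a=j\}:2\le j\le K\}$. Every kernel gives some $j\ge 2$ probability at most $1/(K-1)$, so $B\le4\Delta^2/(K-1)$. Yet every greedy policy has regret $\Delta\ge\frac12\sqrt{(K-1)B}$.

A bound on $B$ does supply a good *random* model. For a distribution $\nu$ on $\mathcal G$, let
$$
v_\nu(x)=\max_{a,a'}\ \mathbb E_{g\sim\nu}\big(e_g(x,a)-e_g(x,a')\big)^2 .
$$

**Proposition 1.** *For every $\varepsilon>0$, some finitely supported $\nu$ satisfies $\mathbb E_xv_\nu(x)\le4B+\varepsilon$.*

### 3.2 Median Tournaments

Let $k$ be odd and $b\ge1$. Given $kb$ models, split them into $k$ consecutive blocks of size $b$, with block averages $u_1,\dots,u_k$. Their *$(k,b)$-tournament* is the policy
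$$
\pi(x)=\arg\min_a\max_{a'}\hat\tau(x,a',a),\qquad \hat\tau(x,a',a)=\operatorname*{median}_{j\le k}\big(u_j(x,a')-u_j(x,a)\big).
$$
Put $\alpha_{k,b}=K^{1/(k+1)}/\sqrt b$.

**Proposition 2.** *Let $(g,\hat g)$ be a finitely supported random pair of models with $g\sim\nu$. The $(k,b)$-tournament $\pi$ of independent copies of $\hat g$ satisfies*
$$
\mathbb E\,\mathrm{Reg}(\pi)\le(1+8\alpha_{k,b})\sqrt{\mathbb E_xv_\nu(x)}+\sqrt{8kK\,\mathbb E\|\hat g-g\|^2}.
$$

### 3.3 $R$-loss Oracle

A *design* is a sequence $z=((x_i,a_i))_{i\le n}$, with $x_i\sim D_{\mathcal X}$ and $a_i$ uniform, all independent. Let $P_{g,z}$ be the law of independent labels $y_i\in\{-2,2\}$ with means $g^\circ(x_i,a_i)$. When $y\sim P_{g,z}$, we call $(z,y)$ a *sample from $g$*.

**Assumption 1.** *The oracle maps $(z,y)$ to a model $\hat g_{z,y}$. For every $g\in\mathcal G$, $n\ge1$ and $\zeta\in(0,1)$, a sample from $g$ satisfies $\|\hat g_{z,y}-g\|^2\le\xi(n,\zeta)$ with probability at least $1-\zeta$. The rate $\xi$ is known and non-increasing in $n$.*

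This is the oracle assumption of Carranza et al. (2023) in the special case of the uniform kernel and $B=0$. We require it on simulated instances, with rewards in $[-2,2]$ instead of $[0,1]$. The wider range changes the usual rates of the $R$-learner only by constants. Nothing is required on misspecified data. We treat the oracle as deterministic, since random seeds can be included in the design.

### 3.4 Label Priors

A *label prior* assigns to each design $z$ a distribution $Q_z$ on $\{-2,2\}^n$. It has *cost $H$ at level $\zeta$* if $H\ge\log(1/\zeta)$ and, for every $g\in\mathcal G$, a sample from $g$ satisfies
$$
P_{g,z}(y)\le e^HQ_z(y)\quad\text{and}\quad\|\hat g_{z,y}-g\|^2\le H/n\tag{2}
$$
with probability at least $1-\zeta$.

**Proposition 3.** *Under Assumption 1, there are label priors with the following costs at level $\zeta$.*

*(a) For every class, a prior built from the oracle alone has cost*
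$$
1+\log\frac{n+1}{\zeta}+\sum_{i=1}^n\xi\Big(i,\frac{\zeta}{n+1}\Big).
$$

*(b) If $\mathcal G$ has an $\varepsilon$-cover by $\mathcal N(\varepsilon)$ models in $L^2(\mu)$ for every finitely supported probability measure $\mu$, some prior has cost*
$$
\log\mathcal N(\varepsilon)+2n\varepsilon^2+n\,\xi(n,\zeta/2)+\log(2/\zeta).
$$

## 4 ALGORITHM

We call the algorithm Heterogeneous Treatment Effect Median Tournament (`HTE-MT`). Its inputs are a confidence level $\delta\in(0,1)$ and an exploration parameter $s\ge1$. It uses neither $B$ nor $T$, and it needs no misspecification test.

**Epoch Schedule.** The first two actions are arbitrary. Epoch $m\ge1$ consists of rounds $n+1,\dots,2n$, where $n=2^m$. Let $\delta_m=\delta/(8m^2)$, and fix a label prior with cost $H_m$ at level $\delta_m/n$. Note that $H_m\ge1$.

**Algorithm 1 (`HTE-MT`, epoch $m$).**

1. Form a design $z$ by pairing the $n$ past contexts with fresh uniform actions. These actions are not played.
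2. Create an expert for every tuple $(k,b,y^1,\dots,y^{kb})$ with $k$ odd, $kb\le n$ and $y^i\in\{-2,2\}^n$. It follows the $(k,b)$-tournament of the models $\hat g_{z,y^i}$. Its initial weight is $2^{-k-b}\prod_iQ_z(y^i)$.
3. Set $\eta=\sqrt{sH_m/(Kn)}$.
4. In round $t$, let $p_t(a)$ be the fraction of the total weight that recommends $a$ at $x_t$. Play $a_t\sim p_t$ and set
$$
\hat c_t(a)=\frac{(1-r_t(a))\,\mathbb I\{a=a_t\}}{p_t(a)+\eta}.
$$
Multiply the weight of each expert that recommended $a$ by $e^{-\eta\hat c_t(a)}$.

## 5 MAIN RESULTS

Let $\Gamma(T)=\sum_{m\ge1:\,2^m<T}\sqrt{K2^mH_m}$.

**Theorem 1.** *Let Assumption 1 hold. There is a universal constant $C$ such that, for every $T\ge3$, odd $k$ and $b\ge1$, `HTE-MT` satisfies*
$$
\mathrm{Reg}(T)\le C\Big(\sqrt s+\frac{kb}{\sqrt s}\Big)\Gamma(T)+\Big(2+\frac{16K^{1/(k+1)}}{\sqrt b}\Big)\sqrt B\,T
$$
*with probability at least $1-\delta$.*

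The proof is in Appendix B. The algorithm does not depend on $k$ or $b$, so the bound can be minimized over them. Take $s=\log_2K$, $b=1024$, and the least odd $k\ge\log_2K$. Then
$$
\mathrm{Reg}(T)\le\mathcal O\big(\sqrt{\log K}\;\Gamma(T)\big)+3\sqrt B\,T.\tag{3}
$$
If $\Gamma(T)=o(T)$, letting $b$ grow slowly gives $\mathrm{Reg}(T)\le2\sqrt B\,T+o(T)$, uniformly over instances. With $s=1$, a single algorithm attains the smaller of
$$
\mathcal O\big(\Gamma(T)+\sqrt{KB}\,T\big)\qquad\text{and}\qquad\mathcal O\big(\Gamma(T)\log K\big)+3\sqrt B\,T .
$$

The quantity $\Gamma(T)$ corresponds to the first term of (1). Suppose $n\xi(n,\zeta)$ is non-decreasing in $n$ and at least $\log(1/\zeta)$. Then prior (a) has cost $\mathcal O(n\xi(n,\zeta/(n+1))\log n)$. So $\Gamma(T)$ is within a factor $\mathcal O(\sqrt{\log T})$ of that term, evaluated at confidence level $\delta/\mathrm{poly}(T)$. Prior (b) removes this factor for the two general families that Carranza et al. (2023) discuss.

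**Example 2 (Entropy classes).** For VC-type classes, $\log\mathcal N(\varepsilon)=\mathcal O(d\log(1/\varepsilon))$ and $\xi=\mathcal O((d\log n+\log(1/\zeta))/n)$. Prior (b) gives
$$
\Gamma(T)=\mathcal O\big(\sqrt{KT(d\log T+\log(1/\delta))}\big).
$$
If $\log\mathcal N(\varepsilon)=\mathcal O(\varepsilon^{-2\rho})$ with $\rho\in(0,1)$ and $\xi=\mathcal O(n^{-1/(1+\rho)}+\log(1/\zeta)/n)$, it gives $\Gamma(T)=\mathcal O(\sqrt K\,T^{1-1/(2+2\rho)})$ for fixed $\delta$. Both agree with the first term of (1).

We next ask how much further the bound can be improved. Define
$$
\mathfrak M(K,T,N,\beta)=\sup_{\mathcal X,\ |\mathcal G|\le N}\ \inf_{\text{algorithms}}\ \sup_{D:\,B\le\beta}\mathbb E\,\mathrm{Reg}(T),
$$
where the algorithm may depend on $\mathcal G$, $T$ and $\beta$.

**Theorem 2.** *Let $K\ge2$, $T\ge1$ and $0\le\beta\le1/4$, and take logarithms to base 2.*

*(a) For every $N\ge1$, $\ \mathfrak M\ge2(1-1/K)\sqrt\beta\,T$.*

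*(b) If $\log N\ge256\log^2K$, then up to universal constants*
$$
\mathfrak M\asymp\min\left\{T,\ \sqrt\beta\,T+\sqrt{KT\log N\Big(1+\frac{\log K}{\log(2+\lambda)}\Big)}\right\},\qquad\lambda=\frac{K\log K\log N}{\beta T},
$$
*with $\lambda=\infty$ when $\beta=0$.*

The proof is in Appendix C. Part (a) shows that 2 is the best constant independent of $K$. Part (b) rules out the natural guess $\sqrt{KT\log N}+\sqrt\beta\,T$. For $\beta=K\log N/T$ and large $K$ and $T$, the minimax regret exceeds that guess by a factor of order $\sqrt{\log K/\log\log K}$. The factor $\sqrt{\log K}$ in (3) is therefore nearly the smallest possible price for removing $\sqrt K$ over finite classes.

**Limitations.** `HTE-MT` makes exponentially many oracle calls, whereas (1) needs only $\mathcal O(\log T)$. Theorem 1 is thus a statistical improvement, and we do not claim an efficient implementation. For linear classes, where Carranza et al. (2023) use a rate without the factor $\log n$, our $\Gamma(T)$ loses up to $\sqrt{\log T}$. The exact rate in Theorem 2(b) is attained with knowledge of $\beta$ and $T$.

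## 6 EXTENSIONS

**Non-stationary Confounder.** Keep the contexts i.i.d. and the rewards in $[0,1]$. Suppose the mean reward given the past and $x_t$ is $f^*(x_t,a)+h_t(x_t)$, where $h_t$ may depend arbitrarily on the past. Carranza et al. (2023) discuss such confounders without a regret bound. Theorem 1 holds unchanged, because the oracle never sees real rewards. Appendix B covers this case.

**An Efficient Variant.** Part of the improvement is available with $\mathcal O(\log T)$ oracle calls. Let $B_u=\inf_{g\in\mathcal G}\|e_g\|^2\le B$ be the error under the uniform kernel alone. It can be of order $B/K$, for example when $\mathcal G$ is a single model that errs on one action.

Here we assume the oracle inequality in its kernel-wise form, as in Krishnamurthy et al. (2021b). On $n$ i.i.d. observations collected with kernel $p$, with probability at least $1-\zeta$,
$$
\mathcal E_p(\hat g)\le\xi(n,\zeta)+C_0\inf_{g\in\mathcal G}\mathcal E_p(g),\tag{4}
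$$
where $C_0$ is a constant. We allow $p$ to depend on an auxiliary random bit appended to the context, which the models and rewards ignore.

**Proposition 4.** *Assume (4), and put $\xi_m=\xi(2^m,\delta_m)$. Suppose that $\xi_m$ is non-increasing, and that $2^m\xi_m$ is non-decreasing and at least $\log(2/\delta_m)$. There is an algorithm with one oracle call per epoch, which does not know $B_u$, such that for every $T\ge3$, with probability at least $1-\delta$,*
$$
\mathrm{Reg}(T)\le\mathcal O\Big(\sum_{m\ge1:\,2^m<T}2^m\sqrt{K\xi_m}+\sqrt{KB_u}\,T\Big).
$$

The proof is in Appendix D. For the squared-loss analogue of $B_u$, Krishnamurthy et al. (2021a) obtained the overhead $K^{4/5}B_u^{2/5}T$, for convex classes and known $B_u$.

## 7 CONCLUSION

For long horizons, misspecified treatment effects cost at most $2\sqrt B$ per round, however many actions there are. Reaching this level requires combining models, since each individual model can be worse by a factor of order $\sqrt K$. We leave open which classes allow a good tournament to be found efficiently.

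## A MISSPECIFICATION, TOURNAMENTS, AND PRIORS

### A.1 Proof of Proposition 1

We use the minimax theorem of Fan (1953). If $F(p,\nu)$ is concave and upper semicontinuous in $p$ on a compact convex set, and convex in $\nu$ on a convex set, then $\sup_p\inf_\nu F=\inf_\nu\sup_pF$.

The kernels form a closed, bounded, convex subset of $L^2(D_{\mathcal X};\mathbb R^K)$, which is therefore weakly compact. For finitely supported $\nu$, let
$$
F(p,\nu)=\mathbb E_{g\sim\nu}\mathcal E_p(g)=\mathbb E_{g\sim\nu}\mathbb E_x\big[\langle p,e_g^2\rangle-\langle p,e_g\rangle^2\big].
$$
This is affine in $\nu$. It is concave and norm-continuous in $p$, hence weakly upper semicontinuous. So some $\nu$ has $\sup_pF(p,\nu)\le B+\varepsilon/4$. Let $p(\cdot|x)$ put mass $1/2$ on each member of a pair attaining $v_\nu(x)$. Then $F(p,\nu)=\mathbb E_xv_\nu(x)/4$. ∎

### A.2 Proof of Proposition 2

Draw $kb$ independent copies of $(g,\hat g)$. Fix $x$ and omit it from the notation. Let $\bar g=\mathbb Eg$, $\bar a=\arg\max_a\bar g(a)$, $v=v_\nu(x)$, and
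$$
W=\max_a\big|\hat\tau(\bar a,a)-(\bar g(\bar a)-\bar g(a))\big|.
$$
Since $k$ is odd, $\hat\tau$ is antisymmetric. Hence $\hat\tau(a,\bar a)\le W$ for all $a$. The selected action $\hat a$ therefore satisfies
$$
\bar g(\bar a)-\bar g(\hat a)\le W+\max_a\hat\tau(a,\hat a)\le W+\max_a\hat\tau(a,\bar a)\le2W .
$$
By Jensen's inequality, each difference $\bar g(a)-\bar g(a')$ is within $\sqrt v$ of $f^*(a)-f^*(a')$. So the regret of $\hat a$ is at most $\sqrt v+2W$.

Define $W_0$ like $W$, using the copies of $g$ in place of those of $\hat g$. For fixed $a$, each block's estimate of $\bar g(\bar a)-\bar g(a)$ is unbiased, with variance at most $v/b$. By Chebyshev's inequality, it errs by more than $t\sqrt{v/b}$ with probability at most $t^{-2}$. The median errs by that much only if at least $(k+1)/2$ blocks do. A union bound over actions and sets of blocks gives
$$
\mathbb P\big(W_0>t\sqrt{v/b}\big)\le K(2/t)^{k+1}.
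$$
Integrating the minimum of this bound and 1 yields
$$
\mathbb EW_0\le2K^{1/(k+1)}(1+1/k)\sqrt{v/b}\le4\alpha_{k,b}\sqrt v .
$$

Let $d_j$ be the average of $\hat g-g$ over block $j$. The median is 1-Lipschitz in the supremum norm, so
$$
W-W_0\le\max_{j,a,a'}|d_j(a)-d_j(a')|\le\Big(2\sum_{j,a}d_j^\circ(a)^2\Big)^{1/2}.
$$
By Jensen's inequality, the mean of the right side over $x$ and the models is at most $\sqrt{2kK\,\mathbb E\|\hat g-g\|^2}$. Taking the expectation of $\sqrt v+2W$ and using $\mathbb E\sqrt v\le\sqrt{\mathbb Ev}$ completes the proof. ∎

### A.3 Proof of Proposition 3

If $P$ and $Q$ are laws on $\{-2,2\}$ with means $u,u'\in[-1,1]$, then
$$
\mathbb E_{y\sim P}\frac{P(y)}{Q(y)}=1+\frac{(u-u')^2}{4-u'^2}\le e^{(u-u')^2/3}.\tag{5}
$$

(a) Let $\hat g_0=0$, and let $\hat g_i$ be the oracle's output on the first $i$ labeled points. Define $Q_z$ sequentially, by giving $y_i$ the conditional mean $\hat g_{i-1}^\circ(x_i,a_i)$. For a sample from $g$, apply (5) conditionally on the first $i-1$ labeled points. The $i$th likelihood ratio has conditional mean at most $1+\|\hat g_{i-1}-g\|^2/3$. Hence
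$$
\frac{P_{g,z}(y)}{Q_z(y)}\exp\Big(-\frac13\sum_{i=1}^n\|\hat g_{i-1}-g\|^2\Big)
$$
has mean at most 1. Put $\zeta'=\zeta/(n+1)$. By Markov's inequality and Assumption 1, with probability at least $1-\zeta$ this variable is at most $1/\zeta'$ and $\|\hat g_i-g\|^2\le\xi(i,\zeta')$ for all $1\le i\le n$. Both parts of (2) follow, because $\|g\|\le1$ and $n\xi(n,\zeta')\le\sum_i\xi(i,\zeta')$.

(b) Let $\mu$ be the equal mixture of the empirical law of the $(x_i,a_i)$ and the empirical law of the $x_i$ paired with a uniform action. Let $Q_z$ be the uniform mixture of $P_{g',z}$ over an $\varepsilon$-cover in $L^2(\mu)$. If $g'$ covers $g$, then
$$
\sum_i(g-g')^\circ(x_i,a_i)^2\le4n\|g-g'\|_{L^2(\mu)}^2\le4n\varepsilon^2 .
$$
By (5) and Markov's inequality, $P_{g,z}(y)\le(2/\zeta)e^{2n\varepsilon^2}P_{g',z}(y)$ with probability at least $1-\zeta/2$. Now use $P_{g',z}\le\mathcal N(\varepsilon)Q_z$, and Assumption 1 at level $\zeta/2$. ∎

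## B ALGORITHM ANALYSIS

Fix an epoch $m$, and write $n=2^m$, $H=H_m$ and $c_t=1-r_t$. Sums over $t$ run over the $n'\le n$ rounds of this epoch up to time $T$.

### B.1 Per-epoch Regret

The first lemma is the implicit exploration argument of Neu (2015), with a prior.

**Lemma 1.** *Let $w$ be the normalized initial weights. Let $\omega$ be a distribution on experts determined at the start of the epoch, and let $q(x)$ be the action distribution it induces. With probability at least $1-2\delta_m$,*
$$
\sum_t\big(\langle q(x_t),r_t\rangle-r_t(a_t)\big)\le\frac{\mathrm{KL}(\omega\|w)+H}{\eta}+\frac32\eta Kn+\frac32H .
$$

*Proof.* The exponential weights inequality for nonnegative losses gives
$$
\sum_t\langle p_t-q(x_t),\hat c_t\rangle\le\frac{\mathrm{KL}(\omega\|w)}\eta+\frac\eta2\sum_t\langle p_t,\hat c_t^2\rangle .
$$
We have $\langle p_t,\hat c_t^2\rangle\le\langle\mathbf 1,\hat c_t\rangle$ and $c_t(a_t)=\langle p_t,\hat c_t\rangle+\eta\langle\mathbf 1,\hat c_t\rangle$. Thus
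$$
\sum_tc_t(a_t)\le\sum_t\langle q(x_t),\hat c_t\rangle+\frac{\mathrm{KL}(\omega\|w)}\eta+\frac{3\eta}2\sum_t\langle\mathbf 1,\hat c_t\rangle.\tag{6}
$$

Let $\phi_t\in[0,1]^K$ be determined before $a_t$ is drawn, and put $u=\eta\phi_t(a_t)c_t(a_t)/p_t(a_t)$. Then $\eta\langle\phi_t,\hat c_t\rangle\le u/(1+u)\le\log(1+u)$. Conditionally on the past, $x_t$ and $r_t$, this gives
$$
\mathbb E\,e^{\eta\langle\phi_t,\hat c_t\rangle}\le1+\eta\langle\phi_t,c_t\rangle\le e^{\eta\langle\phi_t,c_t\rangle}.
$$
By Markov's inequality, $\sum_t\langle\phi_t,\hat c_t-c_t\rangle\le H/\eta$ with probability at least $1-e^{-H}\ge1-\delta_m$. Apply this in (6) with $\phi_t=q(x_t)$ and with $\phi_t=\mathbf 1$. ∎

### B.2 A Good Comparator

**Lemma 2.** *Suppose $kb\le n$. With probability at least $1-\delta_m$ over the design, there is a distribution $\omega$ on experts with $\mathrm{KL}(\omega\|w)\le4kbH$ and*
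$$
\mathrm{Reg}(q)\le(2+16\alpha_{k,b})\sqrt B+32\sqrt{kKH/n}.
$$

*Proof.* Take $\nu$ from Proposition 1 with $\varepsilon=1/n$. Draw $g\sim\nu$ and then $y\sim P_{g,z}$. Event (2) fails with probability at most $\delta_m/n$. By Markov's inequality, with probability at least $1-\delta_m$ over $z$, it has conditional probability at least $1-1/n$.

Fix such a $z$, and condition $(g,y)$ on (2). The resulting marginals $\nu'$ of $g$ and $\rho$ of $y$ satisfy
$$
\nu'\le(1+2/n)\nu,\qquad\rho\le2e^HQ_z .
$$
As $B\le1$, we get $\mathbb E_xv_{\nu'}(x)\le4B+10/n$. Also, $\|\hat g_{z,y}-g\|^2\le H/n$ on the whole support.

Let $\omega$ use the given $(k,b)$ and draw its $kb$ labelings independently from $\rho$. The unnormalized initial weights sum to at most 1, so
$$
\mathrm{KL}(\omega\|w)\le kb(H+\log2)+(k+b)\log2\le4kbH .
$$
Proposition 2 gives
$$
\mathrm{Reg}(q)\le(1+8\alpha_{k,b})\big(2\sqrt B+\sqrt{10/n}\big)+\sqrt{8kKH/n}.
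$$
The claim follows from $1+8\alpha_{k,b}\le9\sqrt K$. ∎

### B.3 Proof of Theorem 1

Let $\Lambda=\sqrt s+kb/\sqrt s\ge2\sqrt{kb}$. If $kb>n$ or $H>n$, the regret of the epoch is at most $n\le\Lambda\sqrt{KnH}$.

Otherwise, take $q$ from Lemma 2. The variables $r_t(\pi^*(x_t))-\langle q(x_t),r_t\rangle$ lie in $[-1,1]$ and have mean $\mathrm{Reg}(q)$ given the past. This remains true with a non-stationary confounder, since $h_t(x_t)$ cancels. By Azuma's inequality, their sum is at most $n'\mathrm{Reg}(q)+\sqrt{2nH}$ with probability at least $1-\delta_m$.

Add Lemma 1, and substitute $\eta$. With probability at least $1-4\delta_m$, the regret of the epoch is at most
$$
(2+16\alpha_{k,b})\sqrt B\,n'+\Big(32\sqrt k+\frac{5kb}{\sqrt s}+\frac32\sqrt s+3\Big)\sqrt{KnH}.
$$
The coefficient of $\sqrt{KnH}$ is $\mathcal O(\Lambda)$. Sum over epochs, using $\sum_m4\delta_m\le\delta$. The first two rounds cost at most $2\le\Gamma(T)$. ∎

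## C MINIMAX REGRET

### C.1 A Hard Family

**Lemma 3.** *Let $K=2^\kappa$, $\mathcal A=\mathbb F_2^\kappa$ and $d\ge128\kappa$. Let contexts be uniform on $\mathbb F_2^d$. For $\theta\in\mathbb F_2^{\kappa\times d}$, let rewards be Bernoulli with mean $f_\theta(x,a)=\frac12+\Delta\mathbb I\{a=\theta x\}$, where*
$$
0<\Delta\le\tfrac1{120}\min\big\{1,\sqrt{K\kappa d/T}\big\}.
$$
*For uniform $\theta$, every algorithm has expected regret at least $\Delta T/4$.*

*Proof.* Call round $t$ a *hit* for $\theta$ if $a_t=\theta x_t$. Put $J=\lfloor d/(600\Delta^2)\rfloor$. Then
$$
J\ge d,\qquad\Delta^2J\le d/600,\qquad T\le K\kappa J/12 .
$$

*Step 1: a capped environment.* Remove the bonus $\Delta$ after $\kappa J$ hits. Let $\mathbb P_0$ be the law of the interaction when all rewards are fair coins, with $\theta,\theta'$ uniform and independent of each other and of the interaction. The likelihood ratio of the capped environment to $\mathbb P_0$ is
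$$
L_t^\theta=\prod_{i\le t}\big(1+2\Delta\sigma_iI_i^\theta\big),
$$
where $\sigma_i=2r_i(a_i)-1$ and $I_i^\theta$ indicates one of the first $\kappa J$ hits.

For a fair sign, $\mathbb E(1+2\Delta\sigma)^4\le e^{24\Delta^2}$. So $(L_t^\theta)^4\exp(-24\Delta^2\sum_{i\le t}I_i^\theta)$ is a supermartingale, and
$$
\mathbb E_0(L_t^\theta)^4\le e^{24\Delta^2\kappa J}.\tag{7}
$$
Let $Y$ count the rounds up to $T$ that are hits for both $\theta$ and $\theta'$. Given $\theta$ and $\theta'$, the process $L_t^\theta L_t^{\theta'}(1+4\Delta^2)^{-\sum_{i\le t}I_i^\theta I_i^{\theta'}}$ is a martingale with mean 1. Therefore
$$
\mathbb E_0\big[L_t^\theta L_t^{\theta'}\mathbb I\{Y<J\}\mid\theta,\theta'\big]\le e^{4\Delta^2J}.\tag{8}
$$

*Step 2: common hits are rare.* Let $R=\operatorname{rank}(\theta-\theta')$. A union bound over $j$ linearly independent vectors in the left kernel gives $\mathbb P_0(R\le\kappa-j)\le2^{-j(d-\kappa)}$. In particular,
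$$
\mathbb P_0(R<\kappa)\le2^{\kappa-d},\qquad\mathbb P_0(R<\kappa/2)\le2^{-3\kappa d/16}.
$$

Condition on a difference $\Theta=\theta-\theta'$ with $R\ge\kappa/2$. The matrix $\theta$ is still uniform. Fix a set $S$ of $\ell=d-2\kappa\ge3d/4$ rounds. Given the interaction, all of them are common hits with probability at most
$$
\mathbb I\{\Theta x_i=0\text{ for all }i\in S\}\;K^{-\dim\operatorname{span}(x_i:\,i\in S)}.
$$
This bound does not involve the actions. Reveal the contexts in $S$ one at a time. Each lies in the span of the earlier ones with probability at most $2^{\ell-d}=K^{-2}$. So each contributes a factor with conditional mean at most $2^{-R}/K+K^{-2}\le2K^{-3/2}$.

Since $J\ge\ell$, Markov's inequality for $\binom Y\ell$ gives
$$
\mathbb P_0(Y\ge J\mid\Theta)\le\frac{\binom T\ell}{\binom J\ell}\big(2K^{-3/2}\big)^\ell\le\Big(\frac{2eT}{JK^{3/2}}\Big)^\ell\le\Big(\frac{e\kappa}{6\sqrt K}\Big)^\ell\le K^{-\ell/4}.
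$$
The last step uses $e\kappa/6\le2^{\kappa/4}$. Altogether, $\mathbb P_0(Y\ge J)\le2\cdot2^{-3\kappa d/16}$.

*Step 3: a second moment bound.* Split according to whether $Y<J$. Use (8) on the first part, and Cauchy–Schwarz with (7) on the second. For $0\le t\le T$,
$$
\begin{aligned}
\mathbb E_0\big[L_t^\theta L_t^{\theta'}\mathbb I\{R<\kappa\}\big]
&\le2^{\kappa-d}e^{d/150}+\sqrt2\,e^{\kappa d/50}\,2^{-3\kappa d/32}\\
&\le2^{-125\kappa}+\sqrt2\cdot2^{-8\kappa}\le\frac1{16K^2}.
\end{aligned}\tag{9}
$$

*Step 4: counting hits.* Let $U_t(a)=\mathbb E_\theta[L_{t-1}^\theta(\mathbb I\{\theta x_t=a\}-1/K)]$. In the capped environment with uniform $\theta$, round $t$ is a hit with probability $1/K+\mathbb E_0U_t(a_t)$. The context $x_t$ is independent of the past, and $\theta x_t=\theta'x_t$ with probability $2^{-R}$. Hence
$$
\mathbb E_0\sum_aU_t(a)^2=\mathbb E_0\big[L_{t-1}^\theta L_{t-1}^{\theta'}(2^{-R}-1/K)\big]\le\frac1{16K^2},
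$$
by (9) and $2^{-R}-1/K\le\mathbb I\{R<\kappa\}$. So the expected number of hits in the capped environment is at most $5T/(4K)$.

By Markov's inequality, the cap is reached with probability at most $5/48$. The true and capped environments can be coupled to agree until then. The expected number of true hits is therefore at most $5T/8+5T/48<3T/4$. Every other round has expected regret $\Delta$. ∎

### C.2 Proof of Theorem 2

(a) Take $\mathcal X=\mathbb N$ and $\mathcal G=\{0\}$, with contexts uniform on $\{1,\dots,M\}$. Let $r(a)=2\sqrt\beta\,\mathbb I\{a=\varphi(x)\}$, where the values $\varphi(x)$ are independent and uniform. Then $B=\beta$ for every $\varphi$. On a new context, any algorithm picks $\varphi(x)$ with probability $1/K$. The expected number of rounds with a repeated context is at most $T^2/M$. Let $M\to\infty$.

(b) Put $\epsilon^2=K\log N/T$ and $\psi=\log K/\log(2+\lambda)$. When $\beta>0$, we have $\beta\lambda=\epsilon^2\log K$.

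*Upper bound.* Apply Propositions 1 and 2 with $\hat g=g$ and $b=1$, and let $\varepsilon\to0$. One of the at most $N^k$ tournaments of models in $\mathcal G$ has regret at most $18K^{1/(k+1)}\sqrt\beta$. Exp4 with $M$ experts has expected regret at most $\sqrt{2KT\ln M}$ against each expert (Lattimore and Szepesvári, 2020, Theorem 18.1). Therefore
$$
\mathfrak M/T\le\epsilon\sqrt{2k}+18K^{1/(k+1)}\sqrt\beta .
$$
If $\beta=0$, take $k=1$. Otherwise take the least odd $k\ge4\psi$. Then $k\le2+4\psi$ and
$$
K^{2/(k+1)}\beta\le\beta\sqrt{2+\lambda}\le\frac{2\beta(2+\lambda)}{\log(2+\lambda)}\le4\beta+2\epsilon^2\psi .
$$
Together with $\mathfrak M\le T$, this proves the upper bound.

*Lower bound.* Let $\kappa=\lfloor\log K\rfloor$. We use Lemma 3 with $2^\kappa>K/2$ actions. The remaining actions are exact copies of one action, in the rewards and in all models. This changes neither the problem nor $B$.

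First take $\mathcal G=\{f_\theta\}$ with $d=\lfloor(\log N)/\kappa\rfloor$. Then $|\mathcal G|\le N$ and $B=0$, so Lemma 3 gives
$$
\mathfrak M\gtrsim T\min\{1,\epsilon\}.\tag{10}
$$

Next, for $1\le j\le\kappa$, take $d=\lfloor(\log N)/(2j)\rfloor\ge128\kappa$ and
$$
\mathcal G=\Big\{g_{U,V}(x,a)=\tfrac12+\Delta\mathbb I\{Ua=Vx\}:\ U\in\mathbb F_2^{j\times\kappa},\ V\in\mathbb F_2^{j\times d}\Big\}.
$$
This class has size at most $2^{j(\kappa+d)}\le N$. Fix $\theta$ and let $U$ be uniform. The model $g_{U,U\theta}$ agrees with $f_\theta$ at $a=\theta x$. At any other action it errs with probability $2^{-j}$, and the error is $\Delta$. Thus $\mathbb E_U\mathcal E_p(g_{U,U\theta})\le2^{-j}\Delta^2$ for every kernel $p$, and so $B\le2^{-j}\Delta^2$. Taking the largest $\Delta\le\sqrt{2^j\beta}$ allowed by Lemma 3 gives
$$
\mathfrak M\gtrsim T\min\big\{1,\sqrt{2^j\beta},\ \epsilon\sqrt{\kappa/j}\big\}.\tag{11}
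$$

If $\log(2+\lambda)>\kappa$, then $\psi\le2$, and (10) gives $\mathfrak M\gtrsim T\min\{1,\epsilon\sqrt\psi\}$. Otherwise take $j=\lceil\log(2+\lambda)\rceil\le\kappa$. Then $2^j\beta\ge\epsilon^2\log K\ge\epsilon^2\kappa/j$ and $\kappa/j\ge\psi/4$, so (11) gives the same conclusion. Combining it with (10) and part (a) proves the lower bound. ∎

## D THE EFFICIENT VARIANT

We prove Proposition 4. The induction follows Simchi-Levi and Xu (2022), and the test follows Krishnamurthy et al. (2021b). The new step is to reduce the weight of the greedy action in the fit.

**Kernel and Fit.** Use the epochs of Section 4. Let $\hat g_1=0$, $\epsilon_{m+1}=\sqrt{128K\xi_m}$ and $\epsilon_1=\epsilon_2\ge1$. Let $\hat\pi_m$ be greedy for $\hat g_m$, and put
$$
w_m(x,a)=\frac1{K\big(1+[\hat g_m(x,\hat\pi_m(x))-\hat g_m(x,a)]/\epsilon_m\big)}.
$$
The kernel $p_m$ plays each non-greedy action with probability $w_m(x,a)$, and the greedy action otherwise. Mark each observation *idle* with probability $1-w_m(x,a)/p_m(a|x)$.

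Given the context and this bit, the action is deterministic if idle, and has law proportional to $w_m$ otherwise. Fit $\hat g_{m+1}$ to the epoch's data under this enlarged kernel. Because $w_m\le1/K$, the corresponding excess risk satisfies
$$
\mathbb E_x\min_{h\in\mathbb R}\sum_aw_m(x,a)(e_g(x,a)-h)^2\le\|e_g\|^2 .
$$
By (4), with probability at least $1-\sum_m\delta_m$, each fit has excess risk at most $\xi_m+C_0B_u$. Work on this event.

**Early Epochs.** Let $m^*$ be the first $m$ with $\xi_m<C_0B_u$, possibly infinite. Let $\mathrm{Reg}_m$ denote policy regret computed with $\hat g_m$ in place of $f^*$. We claim that, for $m\le m^*$ and all randomized $\pi$,
$$
\mathrm{Reg}_m(\pi)\le2\mathrm{Reg}(\pi)+\epsilon_m,\qquad\mathrm{Reg}(p_m)\le2\epsilon_m .
$$
This is immediate for $m=1$. Suppose it holds for some $m<m^*$, and write $\epsilon=\epsilon_{m+1}\le\epsilon_m$. The new fit has excess risk at most $2\xi_m=\epsilon^2/(64K)$. Let $h(x)$ be its minimizing offset. By Cauchy–Schwarz,
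$$
\mathbb E\big|e_{\hat g_{m+1}}(x,\pi(x))-h(x)\big|\le\frac\epsilon8\sqrt{1+\mathrm{Reg}_m(\pi)/\epsilon_m}\le\frac{\epsilon+\mathrm{Reg}(\pi)}4 .
$$
Applying this to $\pi$ and $\pi^*$ gives $\mathrm{Reg}(\pi)\le\frac43\mathrm{Reg}_{m+1}(\pi)+\frac23\epsilon$. In particular, $\mathrm{Reg}(\hat\pi_{m+1})\le\frac23\epsilon$. Applying it to $\pi$ and $\hat\pi_{m+1}$ then gives $\mathrm{Reg}_{m+1}(\pi)\le2\mathrm{Reg}(\pi)+\epsilon$. Finally, $\mathrm{Reg}_{m+1}(p_{m+1})\le\epsilon$ by the definition of the kernel, so $\mathrm{Reg}(p_{m+1})\le2\epsilon$.

**Test.** Let $V_m$ and $V^*$ be the mean rewards of $p_m$ and $\pi^*$. Let $S_{m,i}$ be the total reward in the first $i$ rounds of epoch $m$. By Hoeffding's maximal inequality, with probability at least $1-\sum_m\delta_m$, we have $|S_{m,i}-iV_m|\le2^m\sqrt{\xi_m}$ whenever $p_m$ is in use. On this event,
$$
l_m:=2^{-m}S_{m,2^m}-\sqrt{\xi_m}\in\big[V_m-2\sqrt{\xi_m},\,V_m\big].
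$$
In epoch $m\ge2$, let $l=\max_{m'<m}l_{m'}$. If
$$
S_{m,i}<i(l-2\epsilon_m)-2^m\sqrt{\xi_m},
$$
the algorithm switches permanently to the kernel attaining $l$.

By the claim, no switch occurs in an epoch $m\le m^*$, and $S_{m,i}\ge iV^*-\mathcal O(2^m\sqrt{K\xi_m})$ there. In later epochs,
$$
l\ge V^*-2\epsilon_{m^*}-2\sqrt{\xi_{m^*}}\ge V^*-\mathcal O(\sqrt{KB_u}),
$$
because $\epsilon_{m^*}^2\le256K\xi_{m^*}<256KC_0B_u$. Until a switch, the test itself ensures $S_{m,i}\ge il-\mathcal O(2^m\sqrt{K\xi_m})$. The switching round costs at most 1, and afterwards the mean reward is at least $l$.

Azuma's inequality bounds the fluctuations of the optimal policy's rewards, and of the rewards after a switch, by $\mathcal O(\sqrt{T\log(4/\delta)})$ with probability at least $1-\delta/2$. This is absorbed by $\sum_m2^m\sqrt{K\xi_m}$. Summing over epochs proves the bound, with total failure probability at most $2\sum_m\delta_m+\delta/2\le\delta$. ∎
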